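\documentclass[reqno,10pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{examp}{Example}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{The Complexity of Simulating Quick Simulation Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quick simulation random fields of Wu, Kouritzin and Newton match given marginals and covariances in one pass over the sites. We determine the worst-case cost of simulating them when every site is a fair sign. On images with square neighborhoods of any fixed radius, simulation to within total variation distance $1/4$ is \#P-hard under randomized Turing reductions. This holds with only three fixed nonzero covariance values, and with all conditional probabilities bounded away from $0$ and $1$. For an image with $M$ rows, time $2^{O(M)}$ times a polynomial suffices, and under the randomized exponential time hypothesis $2^{o(M)}$ times a polynomial does not. On general site spaces, simulation is PSPACE-hard and can be done in polynomial space. For bounded base sets and sufficiently weak covariances, it can be done in polynomial time.
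\end{abstract}

\maketitle

\section{Introduction}

Discrete random fields with given marginals and given covariances between nearby sites are used in image generation, data authentication and character recognition. Simulating a correlated field with the Gibbs sampler may take many sweeps. To avoid this, Wu, Kouritzin and Newton \cite{WKN} introduced the quick simulation, or \textbf{KNW}, random fields. The sites are visited once. Each is drawn from an explicit conditional distribution given a \emph{base set} of earlier neighbors, and the required marginals and covariances come out exactly. Applications to classification are developed in \cite{KNW14}. The admissible covariances and the consistency properties are studied further in \cite{K15}.

One term of the conditional distribution is not part of the input. The formula divides by the probability that the field itself gives to the configuration on the base set. The algorithm of \cite[Section 3]{WKN} finds this probability by summing over all other earlier sites, which takes time exponential in the number of sites. A local shortcut is suggested in \cite[Remark 3.1]{WKN}. It would give linear time on images, but it already produces wrong covariances on a $3\times3$ image (Example \ref{ex:shortcut}). This leaves the question of how quickly a KNW field can be simulated by any method.

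In this paper, we answer the question, in the worst case, for fair $\pm1$ sites. We allow any number of passes and an error of $1/4$ in total variation. On the images of \cite[Example 2.3]{WKN}, even with the eight-pixel neighborhood, a simulation algorithm can be used to count the solutions of a Boolean formula exactly (Proposition \ref{prop:image}). The number of rows needed is linear in the number of variables. Thus the exponent in the running time can be reduced from the number of pixels to the order of the number of rows, and under the randomized exponential time hypothesis it can be reduced no further. On general site spaces the problem is PSPACE-hard (Proposition \ref{prop:general}). Proposition \ref{prop:upper} gives the matching upper bounds, and a polynomial time algorithm for bounded base sets and weak covariances.

For comparison, every Gibbs field given by explicit local potentials can be simulated approximately in polynomial time with an NP oracle \cite{JVV}. Unless the polynomial hierarchy collapses, this is false for KNW fields on images.

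We know of no earlier complexity lower bound for KNW fields. Exact computation of marginals in a Bayesian network is hard \cite{Cooper,Roth}, but this says nothing about simulation: a network with given tables is simulated in linear time, and its marginals can then be estimated by sampling. The new point is that the division in the KNW formula can magnify an exponentially small change in a covariance to a constant one, within a strip of bounded height. The closest work in spirit is that of Arora, Rabani and Vazirani \cite{ARV}, who proved that simulating quadratic dynamical systems is PSPACE-complete; see \cite{CS} for a tractable high temperature case. There the reduction designs the transition rule, whereas here the rule is fixed and only base sets and covariances are chosen. The idea of solving counting problems by nonlinear magnification is due to Abrams and Lloyd \cite{AL}. Reading a number with an expanding map and inexact measurements is the principle of the encoders in \cite{DDGV}, and our use of interpolation follows Valiant \cite{Valiant}.

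Section \ref{se:notation} fixes notation and states the results. Section \ref{se:alg} gives the algorithms. Section \ref{se:image} develops the constructions on images, and Section \ref{se:general} those on general site spaces. Section \ref{se:appendix}, the Appendix, proves Lemma \ref{lem:bars} and Propositions \ref{prop:image} and \ref{prop:general}.

\section{Notation and Background}\label{se:notation}

An \textbf{instance} consists of ordered sites $s_1,\dots,s_N$, a \textbf{base set} $A_s$ of earlier sites for each site $s$, and rational \textbf{covariances} $\beta_{s,t}$ for $t\in A_s$. Its size is its length in bits. Every site has state space $\{-1,1\}$, and the marginal and auxiliary pmfs of \cite{WKN} are all uniform. The field $\Pi$ of \cite[Proposition 2.1]{WKN} is then defined recursively by
\begin{equation}\label{eq:knw}
\Pi(X_s=x_s\mid\text{earlier states})=\frac{1+x_s\,m_s(X_{A_s})}{2},\qquad m_s=\frac{h_s}{q_s},
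\end{equation}
where
\[
h_s(x)=\sum_{t\in A_s}\beta_{s,t}x_t,\qquad q_s(x)=2^{|A_s|}\,\Pi(X_{A_s}=x).
\]
The instance is \textbf{regular} if $|m_s|<1$ everywhere for every $s$. All configurations then have positive probability, $EX_s=0$, and $EX_sX_t=\beta_{s,t}$ for $t\in A_s$.

\begin{defn}
An \textbf{image instance} of radius $\ell$ has as sites the pixels $(i,j)$ of a rectangle with $M$ rows. Here $i$ is the row, counted downward, and $j$ is the column. The columns are scanned from left to right, each from top to bottom. The base set of a pixel consists of all earlier pixels within distance $\ell$ in the maximum norm.
\end{defn}

For $\ell=1$, away from the boundary,
\begin{equation}\label{eq:base}
A_{(i,j)}=\{(i-1,j-1),\ (i,j-1),\ (i+1,j-1),\ (i-1,j)\}.
\end{equation}

\begin{defn}
A \textbf{sampler} for a class of regular instances is a randomized algorithm whose output, on each instance of the class, is within total variation distance $1/4$ of $\Pi$. Nothing is required on other inputs.
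\end{defn}

Our main result is the following.

\begin{prop}\label{prop:image}
There is a rational $\gamma\in(0,1)$ with the following property. Fix $\ell\ge1$. Let $\mathcal C_\ell$ be the class of regular image instances of radius $\ell$ such that
\[
\beta_{s,t}\in\{0,\tfrac25,\tfrac{19}{20},\gamma\}\quad\text{and}\quad |m_s|\le\gamma\qquad\text{for all }s\text{ and }t\in A_s.
\]
With any sampler for $\mathcal C_\ell$ as a subroutine, the number of satisfying assignments of a CNF formula in $n$ variables can be computed in polynomial time, with success probability at least $2/3$. The sampler is called only on images with $O(n)$ rows.
\end{prop}

By the randomized exponential time hypothesis (cf.\ \cite{IP}) we mean that 3-SAT in $n$ variables has no bounded-error algorithm with running time $2^{o(n)}$.

\begin{cor}
Fix $\ell\ge1$.
\begin{enumerate}
\item If $\mathcal C_\ell$ has a polynomial time sampler, then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.
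\item If $\mathcal C_\ell$ has a polynomial time sampler with an NP oracle, then the polynomial hierarchy collapses.
\item Under the randomized exponential time hypothesis, $\mathcal C_\ell$ has no sampler with running time $2^{o(M)}N^{O(1)}$.
\end{enumerate}
\end{cor}

\begin{proof}
Stop the sampler whenever it exceeds its time bound. Then (1) and (3) follow directly from Proposition \ref{prop:image}. In case (2), Toda's theorem \cite{Toda} gives $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^p$.
\end{proof}

\begin{prop}\label{prop:general}
There are constants $\delta,T>0$ and a polynomial time map with the following property. It sends a quantified Boolean formula to a regular instance, with base sets of unrestricted size and $|m_s|\le1-\delta$ for all $s$, together with two sites $a,b$. If the formula is true, then $EX_aX_b\ge9T/10$. If it is false, then $EX_aX_b\le T/10$. Consequently, a polynomial time sampler for all regular instances would give $\mathrm{PSPACE}=\mathrm{BPP}$.
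\end{prop}

\begin{prop}\label{prop:upper}
Let ``polynomial'' refer to the size of the instance and $\log(1/\varepsilon)$. A regular instance can be simulated to within total variation distance $\varepsilon$
\begin{enumerate}
\item in polynomial space;
\item in polynomial time with a \#P oracle, if the base sets have bounded size;
\item in time $2^{\ell M}$ times a polynomial, if it is an image instance of fixed radius $\ell$.
\end{enumerate}
Moreover, suppose that $|A_s|\le D$ and $\sum_t|\beta_{s,t}|\le1/(6D)$ for all $s$, where $D\ge1$ is an integer. Then the instance is regular, and it can be simulated to within $\varepsilon$ in time polynomial in its size, $2^D$ and $1/\varepsilon$.
\end{prop}

\begin{rem}
The lower bounds are worst-case statements about the law (\ref{eq:knw}). They do not say that every field with the same covariances is hard to simulate. Nor do they apply to the case where all sites are neighbors, for which \cite[Lemma 5.1]{WKN} gives a closed form.
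\end{rem}

Our computations rest on a symmetry. At any stage of the recursion, join two sites already generated if their prescribed covariance is nonzero. A \textbf{component} is a connected component of this graph.

\begin{lem}\label{lem:sym}
At each stage, the law of the sites generated so far is unchanged when all signs in one component are reversed. In particular, each state is independent of the family of all states outside its component.
\end{lem}

\begin{proof}
We prove the invariance for unions $B$ of components, by induction. When a site $s$ is added, the earlier sites of $B$ form a union of earlier components, so the reversal preserves $q_s$. It changes the sign of $h_s$ if $s\in B$, and preserves $h_s$ otherwise. In both cases it preserves (\ref{eq:knw}).
\end{proof}

A site is \textbf{idle} if all prescribed covariances involving it are zero. By Lemma \ref{lem:sym}, idle sites can be deleted from all base sets without changing any $m_s$, and we omit them when listing base sets.

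\begin{rem}
In \cite{WKN} a base set must be a connected component of the set of earlier neighbors. This is no restriction on general site spaces. Add an idle first site, put it in every other base set, and declare $s,t$ neighbors when $t\in A_s$. The earlier neighbors of each later site then form exactly its base set, which is connected.
\end{rem}

Two fair signs with covariance $\theta$ have density $1+\theta x_ux_v$ with respect to the uniform law. Hence (\ref{eq:knw}) gives three rules.
\begin{enumerate}
\item[(R1)] Let $A_s=\{p\}$, or let $A_s=\{p,u\}$ with $X_p,X_u$ independent. If $h_s=\beta x_p$, then $m_s=\beta x_p$. So the \textbf{edge sign} $X_pX_s$ has mean $\beta$ and is independent of all states earlier than $s$.
\item[(R2)] Let $A_s=\{u,v\}$ and $EX_uX_v=\theta$. If $h_s=\beta(x_u+x_v)$, then $m_s=\beta(x_u+x_v)/(1+\theta)$. So $X_s$ can be generated by choosing one of $X_u,X_v$ uniformly and multiplying it by an independent sign of mean $2\beta/(1+\theta)$.
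\item[(R3)] Let $A_s=\{p,u,v\}$, with $X_p$ independent of $(X_u,X_v)$ and $EX_uX_v=\theta$. If $h_s=\beta x_p$, then the edge sign $X_pX_s$ has mean $\beta/(1+\theta X_uX_v)$ given all states earlier than $s$.
\end{enumerate}

\begin{examp}\label{ex:shortcut}
Take a $3\times3$ image with $\ell=1$. Let $u=(1,2)$ and $v=(3,2)$ each have covariance $1/2$ with $(2,1)$, and let $s=(2,3)$ have covariance $1/4$ with each of $u,v$. Set all other covariances to zero. Then $EX_uX_v=1/4$, so $q_s=1+x_ux_v/4$. The shortcut of \cite[Remark 3.1]{WKN} treats $A_s$ as a site space of its own. All covariances prescribed inside $A_s$ are zero, so it returns $q_s=1$. The simulated value of $EX_sX_u$ is then $5/16$ instead of $1/4$.
\end{examp}

\section{Algorithms for Simulating KNW Fields}\label{se:alg}

Suppose $|m_s|\le\nu\le1$ for all $s$, and fix $\eta>0$. Let $\|\cdot\|$ be the mean absolute value under the uniform law. We build an approximate field $\hat X$ as follows.

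Do for $s=s_1,\dots,s_N$:
\begin{enumerate}
\item Let $\tilde q_s$ be the density of $\hat X_{A_s}$. Find $\hat q_s>0$ with $\|\hat q_s-\tilde q_s\|\le\eta$.
\item Let $\hat m_s$ be $h_s/\hat q_s$ truncated to $[-\nu,\nu]$.
\item Draw $\hat X_s$ from (\ref{eq:knw}) with $\hat m_s$ in place of $m_s$.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
We have $q_s|m_s-\hat m_s|\le\nu|q_s-\hat q_s|$ pointwise. Indeed, if $|h_s|\le\nu\hat q_s$, the left side equals $|h_s||q_s-\hat q_s|/\hat q_s$. Otherwise it equals $\nu q_s-|h_s|\le\nu(q_s-\hat q_s)$. Therefore
\begin{equation}\label{eq:err}
E|m_s-\hat m_s|(X_{A_s})\le\nu\bigl(2\,d_{TV}(X_{A_s},\hat X_{A_s})+\eta\bigr).
\end{equation}
Take $\nu=1$, and let $d_i$ be the total variation distance between $X$ and $\hat X$ on the first $i$ sites. By (\ref{eq:err}), $d_i\le2d_{i-1}+\eta/2$, so $d_N\le2^N\eta$. Choose $\eta=2^{-N-1}\varepsilon$, which leaves room for rounding in step (3).

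Each value of $\tilde q_s$ is $2^{|A_s|}$ times a sum of at most $2^N$ products of earlier conditional probabilities. It is enough to compute each term to polynomially many bits. Recomputing earlier values whenever they are needed gives a recursion of depth $N$, which proves (1). For bounded base sets we store the tables $\hat m_s$ and evaluate each sum with the \#P oracle, which proves (2). On an image, each base set lies among the last $\ell M+\ell$ pixels. Updating their joint law from pixel to pixel proves (3).

For the last assertion take $\nu=1/(4D)$. If $|m_t|\le\nu$ for all earlier $t$, then $q_s\ge(1-\nu)^D\ge3/4$, and so $|m_s|\le2/(9D)\le\nu$. Hence the instance is regular. Let $\eta=\varepsilon/(3N)$. In step (1), use the empirical density of independent runs of the field built so far, plus $\eta/2$. A number of runs polynomial in $2^D$, $N$ and $1/\varepsilon$ makes all $N$ estimates accurate with probability at least $1-\varepsilon/3$.

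Fix accurate estimates. Couple a fresh run $\hat X$ with $X$ by common uniform variables, and put $d=\max_sP(X_s\ne\hat X_s)$. By (\ref{eq:err}),
\[
P(X_s\ne\hat X_s)=\tfrac12E|m_s(X_{A_s})-\hat m_s(\hat X_{A_s})|\le\tfrac{\nu}{2}(2Dd+\eta)+\nu Dd=\frac d2+\frac{\nu\eta}2 .
\]
Thus $d\le\eta$, and $P(X\ne\hat X)\le\varepsilon/3$.
\end{proof}

\section{Constraints on Simulation over Images}\label{se:image}

In this section $\ell=1$, $\alpha=2/5$ and $\zeta=19/20$. The rational number $\gamma\in[95/96,1)$ is fixed in Lemma \ref{lem:gain}. We first describe how to draw networks on an image. We then show that a sampler can measure a covariance to exponential accuracy. Finally, we construct covariances that encode a count.

\subsection{Drawing on an Image}

A \textbf{line} is a sequence of pixels in consecutive columns whose row changes by at most one at each step. Each pixel has covariance $\gamma$ with its predecessor, unless another value is stated. All covariances not mentioned are zero. Pixels of different lines are never neighbors, except in the patterns described below. Outside these patterns, (R1) applies to every edge. Coordinates in a pattern are given up to translation.

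In a \textbf{fork}, $(0,0)$ is the predecessor of both $(-1,1)$ and $(1,1)$. Rule (R1) applies to both edges. A \textbf{source} is a fork whose first pixel has no predecessor. It starts a new component.

In a \textbf{merge}, $(0,0)$ has covariance $\alpha$ with each of $(-1,-1)$ and $(1,-1)$, and (R2) applies. We shall always have $\theta\ge0$ there, so $|m_s|\le4/5$.

In a \textbf{crossing}, two lines from different components pass through $u_j=(j,j)$ and $v_j=(1-j,j)$ for $-1\le j\le2$. The edges $u_0u_1$ and $v_0v_1$ have covariance $\alpha$. By (\ref{eq:base}), the only base sets that meet the other line are
\[
A_{v_0}=\{v_{-1},u_0\},\qquad A_{v_1}=\{v_0,u_0\},\qquad A_{u_1}=\{u_0,v_0,v_1\}.
\]
By Lemma \ref{lem:sym}, (R1) applies at $v_0,v_1$ and (R3) applies at $u_1$, where $|m_{u_1}|\le2/3$. Let $W=X_{v_0}X_{v_1}$ be the ascending edge sign and $W'=X_{u_0}X_{u_1}$ the descending one. The pair $(W,W')$ is independent of all states earlier than $v_1$, and
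\begin{equation}\label{eq:cross}
EW=\alpha,\qquad E[W'\mid W]=\frac{\alpha}{1+\alpha W},\qquad\text{so}\qquad EW'=\alpha,\qquad EWW'=0 .
\end{equation}

Between operations we keep the lines ten rows apart, moving them in parallel to make room. In this way a sequence of operations on vertically consecutive lines, with at most $w$ lines present at a time, is drawn with $O(w)$ rows and $O(1)$ columns per operation.

\begin{defn}
An \textbf{open instance} is a member of $\mathcal C_1$ whose last column has exactly two non-idle pixels, in rows $20$ and $30$, whose states have positive covariance. This covariance is its \textbf{output}.
\end{defn}

Prolonging both lines by $j$ columns multiplies the output by $\gamma^{2j}$.

\subsection{Magnifying a Covariance}

Take an open instance with output $\theta\le1/10$. Continue its two last pixels as lines $a$ (upper) and $b$ (lower). The \textbf{amplifier of length $k$} is the following continuation. Start a source above $a$, with upper branch $d$ and lower branch $c$. Let $c$ descend across $a$ in a crossing. Then steer $a,c,b$ through the pixels
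\begin{align*}
a_j&=(j-1,\,j), &&-2\le j\le k,\\
c_j&=(\max(j,0),\,j), &&-2\le j\le k+1,\\
b_j&=(\max(j,0)+2,\,j), &&-2\le j\le k-1,
\end{align*}
and end the lines $a$ and $b$ there. The edges $c_{j-1}c_j$, $1\le j\le k$, have covariance $\zeta$. Finally, steer $d$ and $c$ to rows $20$ and $30$. We fix one such drawing for $k=1$ and one for $k=40$. Below, a crossing is shown on the left and the pattern with $k=3$ on the right.
\[
\begin{array}{cccc}
u&\cdot&\cdot&v\\
\cdot&u&v&\cdot\\
\cdot&v&u&\cdot\\
v&\cdot&\cdot&u
\end{array}
\qquad\qquad\qquad
\begin{array}{ccccccc}
a&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot\\
\cdot&a&\cdot&\cdot&\cdot&\cdot&\cdot\\
\cdot&\cdot&a&\cdot&\cdot&\cdot&\cdot\\
c&c&c&a&\cdot&\cdot&\cdot\\
\cdot&\cdot&\cdot&c&a&\cdot&\cdot\\
b&b&b&\cdot&c&a&\cdot\\
\cdot&\cdot&\cdot&b&\cdot&c&\cdot\\
\cdot&\cdot&\cdot&\cdot&b&\cdot&c
\end{array}
\]

\begin{lem}\label{lem:amp}
The result is an open instance with output
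\begin{equation}\label{eq:F}
F_k(\theta)=\alpha\gamma^{e_0}\zeta^k\,\widetilde E\prod_{j=1}^k\bigl(1+\alpha\gamma^{e_j}\theta\,Y_j\bigr)^{-1}.
\end{equation}
The integers $e_j\ge0$ depend only on the drawing. Under $\widetilde E$, the signs $Y_1,Y_1Y_2,\dots,Y_{k-1}Y_k$ are independent, the first with mean $0$ and the others with mean $\gamma^2$.
\end{lem}

\begin{proof}
By (\ref{eq:base}), the base sets in the pattern that meet another line are
\[
A_{a_j}=\{a_{j-1},c_{j-1}\}\ \ (0\le j\le k),\qquad A_{c_0}=\{c_{-1},a_0\},\qquad A_{c_j}=\{c_{j-1},a_j,b_{j-1}\}\ \ (1\le j\le k).
\]
The lines $c,d$ form a component of their own. Hence (R1) applies to all edges of $a$ and $b$ and at $c_0$, while (R3) applies at $c_1,\dots,c_k$.

Put $Y_j=X_{a_j}X_{b_{j-1}}$. Its mean is $\theta_j=\alpha\gamma^{e_j}\theta\le1/25$, where the factor $\alpha$ comes from the ascending edge sign $W$ of $a$ at the crossing. So $|m_{c_j}|\le\zeta/(1-1/25)=95/96\le\gamma$, and the instance is in $\mathcal C_1$.

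The product of the two final states is the product of all edge signs on $c$ and $d$. Given the states on $a$ and $b$, these signs are independent. By (\ref{eq:cross}) and (R3), the output is
\[
\gamma^{e_0}\,E\Bigl[\frac{\alpha}{1+\alpha W}\prod_{j=1}^k\frac{\zeta}{1+\theta_jY_j}\Bigr]>0 .
\]
Since $W$ has pmf $(1+\alpha w)/2$, the factor $1/(1+\alpha W)$ replaces $W$ by a fair sign. Now $W$ is a factor of $Y_1$, and each $Y_jY_{j+1}$ is a product of two further edge signs of mean $\gamma$. This gives (\ref{eq:F}).
\end{proof}

\begin{lem}\label{lem:gain}
There is a rational $\gamma\in[95/96,1)$ such that $F_1\ge1/10$ on $[0,1/10]$ and
\[
F_{40}(\theta)\ge\frac1{10},\qquad\frac{\theta F_{40}'(\theta)}{F_{40}(\theta)}\ge\frac32\qquad\text{for all }\theta\in J:=\Bigl[\frac{\gamma^4}{10},\frac1{10}\Bigr].
\]
\end{lem}

\begin{proof}
We have
\begin{equation}\label{eq:F1}
F_1(\theta)=\frac{\alpha\zeta\gamma^{e_0}}{1-\alpha^2\gamma^{2e_1}\theta^2},
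\end{equation}
and $\alpha\zeta=0.38$. So the first claim holds for $\gamma$ near $1$.

For $k=40$, formula (\ref{eq:F}) is smooth in $(\gamma,\theta)$ near $(1,1/10)$. It is therefore enough to prove strict inequalities at that point. At $\gamma=1$,
\[
F_{40}(\theta)=\tfrac15\zeta^{40}\bigl[(1-\alpha\theta)^{-40}+(1+\alpha\theta)^{-40}\bigr].
\]
At $\theta=1/10$ this exceeds $\frac15(95/96)^{40}\ge\frac15\cdot\frac{56}{96}>\frac1{10}$. With $\varrho=(12/13)^{40}<1/20$, we also have
\[
\frac{\theta F_{40}'(\theta)}{F_{40}(\theta)}=\frac{40}{1+\varrho}\Bigl(\frac1{24}-\frac{\varrho}{26}\Bigr)>\frac{800}{21}\Bigl(\frac1{24}-\frac1{520}\Bigr)>\frac32.\qedhere
\]
\end{proof}

This $\gamma$ is fixed from now on.

\begin{lem}\label{lem:read}
Suppose we are given a sampler for $\mathcal C_1$, an open instance with $M$ rows and $N$ pixels, and an integer $p\ge1$. Then the output $\theta$ can be found to within $2^{-p}$, with failure probability at most $2^{-p}$, in time polynomial in $N$ and $p$. The sampler is called on images with $M+O(1)$ rows.
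\end{lem}

\begin{proof}
Let $\epsilon=(\gamma^2-\gamma^4)/20$. We first show that the output of any open instance can be estimated to within $\epsilon$. Place $\lceil20/\epsilon^2\rceil$ copies side by side, separated by idle columns. The result is in $\mathcal C_1$, and the copies are independent. Average the product of the two final states over the copies. By Chebyshev's inequality, the error exceeds $\epsilon$ with probability at most $1/20$ under $\Pi$, and hence at most $3/10$ under the sampler. Taking the median of repeated calls makes the failure probability exponentially small. We assume below that all estimates succeed.

Prolong the given instance by a fixed number $j_0$ of columns, where $\gamma^{2j_0}\le1/10$, and attach the amplifier of length $1$. The output is now $y_1=F_1(\gamma^{2j_0}\theta)\ge1/10$. By (\ref{eq:F1}), $\theta^2$ is a fixed affine function of $1/y_1$. Since $\theta>0$, it suffices to find $y_1$ to within $2^{-2p-O(1)}$.

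Do the following for $i=1,\dots,R$, starting from an open instance with output $y_i\ge1/10$. Find $\hat y_i$ with $|\hat y_i-y_i|\le\epsilon$. Let $j_i\ge0$ be the least integer with $\gamma^{2j_i}(\hat y_i+\epsilon)\le1/10$. Then $j_i=O(1)$ and $\gamma^{2j_i}(\hat y_i+\epsilon)\ge\gamma^2/10$. Hence $t_i=\gamma^{2j_i}y_i$ satisfies
\[
\frac{\gamma^4}{10}=\frac{\gamma^2}{10}-2\epsilon\le t_i\le\frac1{10},
\]
that is, $t_i\in J$. Prolong by $j_i$ columns and attach the amplifier of length $40$. The new output is $y_{i+1}=F_{40}(t_i)\ge1/10$.

We now know the integers $j_i$, and we know that $t_{i+1}=\gamma^{2j_{i+1}}F_{40}(t_i)$ with every $t_i$ in $J$. In logarithmic coordinates each of these maps has slope at least $3/2$ on $\log J$. Its inverse, extended by constants outside its range, is a $2/3$-Lipschitz map from $\mathbb R$ to $\log J$. Start from any point of $J$ in place of $t_R$, and apply the inverses in turn, each computed by bisection to accuracy $2^{-R}$. This gives $t_1$, and so $y_1$, with error $O((2/3)^R)$. Take $R$ to be a large enough multiple of $p$.
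\end{proof}

\subsection{Counting with Crossings}

The identity $EWW'=0$ in (\ref{eq:cross}) will act as a hard constraint. We use it to evaluate sums of the following kind.

\begin{defn}
A \textbf{bar system} of height $r$ consists of horizontal segments, called bars, on levels $1,\dots,r$ counted upward. Bars on the same level are disjoint, and each bar $B$ has a weight $w_B$. Some pairs of bars on consecutive levels are joined by vertical \textbf{links}. An assignment $\sigma$ of $0$ or $1$ to the bars is admissible if $\sigma_B\le\sigma_{B'}$ whenever $B$ is linked to a bar $B'$ above it. The value of the system is
\[
Z=\sum_{\sigma\text{ admissible}}\ \prod_Bw_B^{\sigma_B}.
\]
\end{defn}

Write $\#\varphi$ for the number of satisfying assignments of a CNF formula $\varphi$ in $n$ variables.

\begin{lem}\label{lem:bars}
From $\varphi$ one can construct, in polynomial time, an integer $g\ge0$ and a bar system of height $O(n)$ with weights in $\{1,-1,-2\}$ and value $2^g\#\varphi$.
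\end{lem}

Lemma \ref{lem:bars} is proved in Section \ref{se:appendix}.

\begin{lem}\label{lem:count}
From $\varphi$ one can construct, in polynomial time, open instances with $O(n)$ rows and rational numbers $R_i$ such that $\#\varphi=\sum_iR_i\Theta_i$, where $\Theta_i$ is the output of the $i$th instance.
\end{lem}

\begin{proof}
Take the system of Lemma \ref{lem:bars}. Let it have $K$ bars and height $r$, which we may take to be even. Replace the weights $-1$ and $-2$ by two variables. Then $Z$ is a polynomial of degree at most $K$ in each. Put $\omega=\alpha/\gamma<1$. By interpolation, it suffices to treat systems whose weights lie in $\{1,\omega,\dots,\omega^K\}$.

\emph{Step 1: $Z$ is a moment.} Start $r$ sources, each between the two branches of the previous one. This gives $2r$ lines, which we call tracks and number upward. Tracks $i$ and $2r+1-i$ share a source.

Go through the bar system from left to right. When a bar on level $i$ begins, fork track $i$. When it ends, merge the two branches. For a link from $B$ up to $B'$, let the upper branch of $B$ cross the lower branch of $B'$ and cross back. Tracks $1,\dots,r$ lie in different components, so these crossings are allowed. Let $V_1,\dots,V_{2r}$ be the states of the tracks in a column after all bars have ended.

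Let $\kappa_1^B$ and $\kappa_0^B$ be the products of the covariances along the upper and lower branches of $B$, excluding the merge. The branches have equal length. By lengthening them and giving covariance $\alpha$ to some extra edges, we arrange that $\kappa_1^B/\kappa_0^B=w_B$. No two edges of these branches cross each other, so their edge signs are independent. Thus the merge has the known parameter $\theta=\kappa_0^B\kappa_1^B>0$.

By (R1), (R2) and (\ref{eq:cross}), the field can be generated from the source states, the edge signs, and a choice and a sign at each merge. These are all independent, except for the two edge signs within a crossing. Put $\sigma_B=1$ if the merge of $B$ chooses the upper branch, and $\sigma_B=0$ otherwise. Given $\sigma$, each $V_i$ is its source state times the signs along the chosen route.

In $\prod_iV_i$ each source state occurs twice and cancels. If $\sigma$ is not admissible, the routes use both edges of some crossing, and the conditional mean is zero. If $\sigma$ is admissible, all signs used are independent. Therefore
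\begin{equation}\label{eq:moment}
E\prod_{i=1}^{2r}V_i=CZ,
\end{equation}
where $C>0$ is a rational number computable in polynomial time.

\emph{Step 2: from the moment to a covariance.} Prolong all tracks by $j$ columns, and put $z=\gamma^{2j}$. For each $i\le r$, fork track $2i-1$ and merge its upper branch with track $2i$. Since $r$ is even, these two tracks come from different sources. So $EV_{2i-1}V_{2i}=0$, and the merge has $\theta=0$.

Steer the remaining branch and the merged line to rows $\rho_i+1$ and $\rho_i-1$, and end all lines in the same column. Use the same drawing for each $i$, with the rows $\rho_i$ twenty apart. Let $Y_i$ be the product of the two end states near row $\rho_i$. Given $V$, the $Y_i$ are independent, and
\[
E[Y_i\mid V]=c_0+c_1zV_{2i-1}V_{2i}.
\]
Here $c_0$ and $c_1$ are $\alpha$ times fixed powers of $\gamma$. In particular $EY_i=c_0\le\alpha$.

In the next column draw a vertical chain, starting above all the lines and ending below them. Each of its pixels after the first has covariance $\gamma$ with the pixel above it, except in the rows $\rho_i$, where the covariance is $\alpha$. The chain is a component of its own. In row $\rho_i$ the base set contains the two end pixels that define $Y_i$, so (R3) applies and $|m_s|\le2/3$. In the other rows it contains at most one end pixel, so (R1) applies.

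Continue the top of the chain by a line going up and to the right, and its bottom by a line going down and to the right. Rule (R1) applies to both. Steer them to rows $20$ and $30$. This is an open instance, and its output is a known positive multiple of $E\prod_i(1+c_0Y_i)^{-1}$. As $(1+c_0Y_i)^{-1}=(1-c_0Y_i)/(1-c_0^2)$, the output equals
\[
\Theta(z)=C'\,E\prod_{i=1}^r\bigl(1-c_0^2-c_0c_1zV_{2i-1}V_{2i}\bigr),
\]
with $C'>0$ known and independent of $z$. By (\ref{eq:moment}), this is a polynomial of degree at most $r$ whose coefficient of $z^r$ is $C'(-c_0c_1)^rCZ$. Interpolation at $j=0,\dots,r$ expresses $Z$ as a linear combination of outputs. All interpolation nodes are rationals of polynomial length, so all coefficients are computable in polynomial time.
\end{proof}

\section{Constraints on General Site Spaces}\label{se:general}

On general site spaces we use a magnifying map that needs no measurements between its applications. It is built from two operations on a pair of sites $(a,b)$ with covariance $\theta$, where $|\theta|\le1/2$.

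A \textbf{shift} has parameters $\mu,\lambda$ with $|\mu|+|\lambda|\le1/16$. It adds two sites with base set $\{a,b\}$, one with $h=x_a/4$ and one with $h=4\mu x_a-4\lambda x_b$. Both have $|m_s|\le1/2$. They are independent given $(X_a,X_b)$, so their covariance is
\begin{equation}\label{eq:shift}
\frac12\sum_{y=\pm1}\frac{\mu-\lambda y}{1+\theta y}=\frac{\mu+\lambda\theta}{1-\theta^2}.
\end{equation}

For the second operation, let $k$ be a large perfect square, put $T=k^{-3/2}$, and suppose $0\le\theta\le T$. A \textbf{chain} adds a site $c_0$ with empty base set, and sites $c_1,\dots,c_k$ with $A_{c_j}=\{c_{j-1},a,b\}$ and $h_{c_j}=(1-1/k)x_{c_{j-1}}$. By (R3), $|m_{c_j}|\le(1-1/k)/(1-T)<1$, and the pair $(c_0,c_k)$ has covariance
\[
G(\theta)=\tfrac12(1-1/k)^k\bigl[(1+\theta)^{1-k}+(1-\theta)^{1-k}\bigr].
\]

Call a number \textbf{low} if it lies in $[0,1/10]$ and \textbf{high} if it lies in $[9/10,1]$.

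\begin{lem}\label{lem:not}
For a large enough fixed $k$, a chain followed by a fixed shift turns the covariance $Tt$, $0\le t\le1$, into $Tf(t)$, where $f:[0,1]\to[0,1]$ has the following properties.
\begin{enumerate}
\item $f$ is decreasing, $f(1/10)>0.9$ and $f(9/10)<0.2$.
\item There is $t_*\in(0.6,0.63)$, computable to $p$ bits in time polynomial in $p$, such that $O(p)$ iterations of $f\circ f$ make every $t\le t_*-2^{-p}$ low and every $t\ge t_*+2^{-p}$ high.
\end{enumerate}
\end{lem}

\begin{proof}
The function $G$ is increasing on $[0,T]$. As $k\to\infty$, we have $G(0)\to1/e$, and the binomial series gives
\[
G(Tt)=G(0)\Bigl(1+\frac{k-1}{2k^2}\,t^2+O(k^{-2})\Bigr)\quad\text{in }C^1[0,1].
\]
Take $\lambda=-T(1-G(0)^2)/(G(T)-G(0))$ and $\mu=-\lambda G(T)$. Both are rational and $O(k^{-1/2})$, and $G(T)\le1/2$ for large $k$, so the shift is allowed. By (\ref{eq:shift}),
\[
f(t)=\frac{G(T)-G(Tt)}{G(T)-G(0)}\cdot\frac{1-G(0)^2}{1-G(Tt)^2}.
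\]
For $|c|<1$ the function $(c-\theta)/(1-\theta^2)$ decreases on $(-1,1)$. Hence $f$ decreases from $f(0)=1$ to $f(1)=0$. Moreover $f\to1-t^2$ in $C^1[0,1]$, which proves (1).

It follows that $f\circ f\to2t^2-t^4$ in $C^1[0,1]$. The limit has exactly the fixed points $0$, $(\sqrt5-1)/2$ and $1$ in $[0,1]$, with derivatives $0$, $6-2\sqrt5>1$ and $0$. So, for large $k$, the increasing map $f\circ f$ has exactly three fixed points $0,t_*,1$, with $t_*\in(0.6,0.63)$ and derivative greater than $1$ at $t_*$. It lies below the diagonal on $(0,t_*)$ and above it on $(t_*,1)$.

Thus $t_*$ can be found by bisection. A point at distance at least $2^{-p}$ from $t_*$ leaves a fixed neighborhood of $t_*$ in $O(p)$ steps. After $O(1)$ further steps it is low or high, according to its side, and it stays so.
\end{proof}

\section{The Appendix}\label{se:appendix}

\begin{proof}[Proof of Lemma \ref{lem:bars}]
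We use the same letter for a bar and for its value in $\{0,1\}$. Weights are $1$ unless stated otherwise, and $[\cdot]$ denotes an indicator.

\emph{A coupling.} Let a bar $u$ on level $j$ and a bar $v$ on level $j+d$ both span a vertical strip that is empty between them, where $d\in\{4,8\}$. Let $w\in\{-1,-2\}$. We add bars in the strip whose summation produces the factor $1+wuv$.

Choose three abscissae in the strip, called $1,2,3$ from left to right. On level $j+1$ put a short bar $f$ at $1$ and a bar $p$ from $2$ to $3$. On level $j+2$ put a bar $u'$ from $1$ to $2$. On levels $j+2,\dots,j+d-1$ put short bars $g_1,\dots,g_{d-2}$ at $3$. Give $p$ the weight $w$ and the other new bars the weight $-1$. Links at the three abscissae impose, respectively,
\[
u\le f\le u',\qquad p\le u',\qquad p\le g_1\le\dots\le g_{d-2}\le v .
\]
Since $d-2$ is even,
\[
\sum_{f:\ u\le f\le u'}(-1)^{f+u'}=[u=u'],\qquad\sum_{p\le g_1\le\dots\le g_{d-2}\le v}(-1)^{g_1+\dots+g_{d-2}}=[p\le v].
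\]
The total factor is therefore $\sum_pw^p[p\le u][p\le v]=1+wuv$.

\emph{Registers.} We use $n+1$ registers, on the levels $1,9,\dots,8n+1$. A register is a succession of bars, and operations are drawn from left to right in separate strips. For adjacent registers holding $x$ and $y$, a coupling with $d=8$ and $w=-1$ inserts the factor $1-xy$.

To replace $x$ by $x\oplus y$, end the bar $x$ and begin a new bar $x'$ on the same level. Put a bar $t$ on the level midway between the two registers. Couple it to each of $x,x',y$ with $d=4$ and $w=-2$. As $1-2tx=(-1)^{tx}$, summation over $t$ gives
\[
\sum_t(-1)^{t(x+x'+y)}=2\,[x'=x\oplus y].
\]
Three such replacements exchange the contents of adjacent registers.

\emph{Clauses.} Begin with one bar for each variable of $\varphi$, leaving one register empty. For each clause, begin a bar $e$ of weight $-1$ in the empty register. For each literal $L$ of the clause, move the value $e$ next to the variable $x$ of $L$ by exchanges, and insert the factor $1-eL$. If $L=x$ this is immediate. If $L=1-x$, replace $x$ by $x\oplus e$, insert $1-e(x\oplus e)=1-e(1-x)$, and undo the replacement. After the last literal, end the bar that holds $e$. Summation over $e$ gives
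\[
\sum_e(-1)^e\prod_L(1-eL)=1-\prod_L(1-L),
\]
the indicator that the clause is satisfied. Hence $Z=2^g\#\varphi$, where $g$ is the number of replacements.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:image}]
Let $\ell=1$, and write $\#\varphi=\sum_iR_i\Theta_i$ as in Lemma \ref{lem:count}. Choose $p$ so that $2^{-p}\sum_i|R_i|<1/2$ and the number of terms is at most $2^p/3$. A value of $p$ polynomial in the length of $\varphi$ suffices. Approximate each $\Theta_i$ by Lemma \ref{lem:read}, form the sum, and round to the nearest integer. The result is $\#\varphi$ with probability at least $2/3$.

For general $\ell$, move each pixel $(i,j)$ of a radius $1$ instance to $(\ell i,\ell j)$, and make all other pixels idle. After idle pixels are deleted, the base sets of radius $\ell$ are exactly the original ones. So a sampler for $\mathcal C_\ell$ gives one for $\mathcal C_1$, at the cost of a factor $\ell$ in the numbers of rows and columns.
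\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
Deciding the truth of a quantified conjunction of not-all-equal clauses with three literals each is PSPACE-complete \cite{Schaefer,CKS}. Let the variables be $y_1,\dots,y_n\in\{-1,1\}$, quantified in this order, and let there be $K\ge1$ clauses. For each clause let $L(y)$ be the sum of its three literals. Then $|L|=1$ if the clause is satisfied and $|L|=3$ otherwise.

\emph{Controls.} Begin with sites having empty base sets and states $U_0,\dots,U_n$. These \emph{controls} are independent fair signs. Put $y_i=U_0U_i$. Say that a pair $(a,b)$ \emph{carries} a function $t(y_1,\dots,y_i)$ at level $i$ if $a,b$ lie in a component that contains no control and
\[
E[X_aX_b\mid U_0,\dots,U_i]=T\,t(y_1,\dots,y_i).
\]
By Lemma \ref{lem:sym}, $X_a$ and $X_b$ remain fair signs when we condition on controls.

To apply a shift or a chain \emph{at level $i$}, add the controls $U_0,\dots,U_i$ to the base set of each new site, with zero covariances. As the controls are uniform, $q_s$ is then the conditional density of the rest of the base set given these controls. So the computations of Section \ref{se:general} hold for each value of $(U_0,\dots,U_i)$. In particular, from a pair carrying $t$ with values in $[0,1]$, we obtain a pair carrying $f(t)$ by adding $O(1)$ sites.

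\emph{The clauses.} For each clause and each choice of sign, add a site with state $Q$, with all controls as its base set, and with
\[
h=U_0\Bigl(\frac14\pm\frac{L(y)}{12}\Bigr).
\]
This is linear in the controls. Here $q=1$, $|m|\le1/2$ and $EU_0Q=1/4$.

Next build a path. It starts at a new site with empty base set and has one further site for each $Q$. The base set of that site consists of its predecessor and the sites of $U_0$ and $Q$. Its only nonzero covariance with these is $1/2$, with its predecessor. Rule (R3) applies, with $|m|\le2/3$. Given the controls, the edge signs are independent, with means
\[
E\Bigl[\frac{1/2}{1+U_0Q/4}\Bigm|U\Bigr]=\frac8{15}\Bigl(1-\frac14\Bigl(\frac14\pm\frac L{12}\Bigr)\Bigr)=\frac12\Bigl(1\mp\frac L{45}\Bigr).
\]
So the two ends of the path have conditional covariance
\[
\theta(y)=\prod_{\text{clauses}}\frac14\Bigl(1-\frac{L(y)^2}{2025}\Bigr)\in\Bigl(0,\frac14\Bigr].
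\]
This equals $\theta_1=(2024/8100)^K$ if all clauses are satisfied. Otherwise it is at most $\theta_0=(2016/2024)\theta_1$.

Let $\bar\theta=(\theta_0+\theta_1)/2$. Apply a shift at level $n$ with $\lambda=T/10$, and with $\mu$ a rational number within $\lambda(\theta_1-\theta_0)/10$ of $Tt_*(1-\bar\theta^2)-\lambda\bar\theta$. Then $T/2\le\mu\le0.64T$. On $[0,1/4]$, the map (\ref{eq:shift}) takes values in $[0,T]$ and has derivative at least $\lambda$. The new pair therefore carries a function that is at least $t_*+2^{-p}$ on satisfying assignments and at most $t_*-2^{-p}$ on the others, with $p=O(K)$. By Lemma \ref{lem:not}, $O(K)$ applications of $f\circ f$ make it high on satisfying assignments and low on the others.

\emph{The quantifiers.} Suppose a pair carries, at level $i$, a function that is high where a predicate $P(y_1,\dots,y_i)$ holds and low elsewhere. At level $i-1$ the same pair carries the average of this function over $y_i$. The average is at least $0.9$ if $P$ holds for both values of $y_i$, and at most $0.55$ otherwise. Since $0.6<t_*<0.63$, a bounded number of applications of $f\circ f$ at level $i-1$ gives a pair that represents $\forall y_i\,P$ in the same way.

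Negation is obtained by applying $f$ once and then $f\circ f$ a bounded number of times. Existential quantifiers follow from $\exists=\neg\forall\neg$. At level $0$ we obtain the required pair $(a,b)$. The construction takes polynomial time, and every $|m_s|$ is at most
\[
1-\delta:=\max\Bigl\{\frac23,\ \frac{1-1/k}{1-T}\Bigr\}<1 .
\]
Finally, apply a sampler to a fixed large number of disjoint copies of the instance. As in the proof of Lemma \ref{lem:read}, this estimates $EX_aX_b$ to within $T/4$ with probability at least $7/10$, and so decides the formula.
\end{proof}

\end{document}
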